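\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\setlist{nosep}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\sign}{\mathcal{A}}
\newcommand{\HT}{\mathcal{HT}}
\newcommand{\AS}{\mathcal{AS}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\RY}{\mathcal{R}^{Y}_{\langle P,V\rangle}}
\newcommand{\tuple}[1]{\langle #1\rangle}
\newcommand{\la}{\leftarrow}
\newcommand{\nf}{\mathit{not}\,}
\newcommand{\htm}{\models_{\mathsf{HT}}}
\newcommand{\ex}{_{\parallel V}}
\newcommand{\f}{\mathsf{f}}
\newcommand{\fS}{\mathsf{f}_{\mathsf{SP}}}
\newcommand{\fR}{\mathsf{f}_{\mathsf{R}}}
\newcommand{\fM}{\mathsf{f}_{\mathsf{M}}}
\newcommand{\fr}{\mathsf{f}_{\mathsf{r}}}
\newcommand{\FS}{\mathsf{F}_{\mathsf{SP}}}
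\newcommand{\FR}{\mathsf{F}_{\mathsf{R}}}
\newcommand{\FM}{\mathsf{F}_{\mathsf{M}}}
\newcommand{\pr}[1]{\textup{\textbf{(#1)}}}
\newcommand{\SigP}[1]{\Sigma^P_{#1}}
\newcommand{\PiP}[1]{\Pi^P_{#1}}
\newcommand{\lit}{\mathit{lit}}
\newcommand{\ch}{\mathit{ch}}

\title{One Identity for Forgetting:\\ a short proof of the three relaxations of\\
strong persistence in answer set programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Strong persistence, the central requirement on forgetting in Answer Set Programming
(ASP), is the conjunction of three weaker properties. For finite propositional
extended programs, Gon\c{c}alves, Knorr, Leite and Woltran gave three classes of
forgetting operators, each of which keeps two of these properties and, given at least
three atoms, loses the third. We derive this result, for all three classes at once,
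from one elementary identity and one example. The same identity yields their
description of forgetting through relativized equivalence. We also show, by a single
reduction, that recognizing the result of forgetting up to strong equivalence is
$\PiP{3}$-complete for each class. Their remaining theorem needs a correction: the
criterion $\Omega$, which tells when strong persistence is unattainable, is
$\SigP{4}$-complete. Its stated $\SigP{3}$-completeness therefore holds only if the
polynomial hierarchy collapses to its third level.
\end{abstract}

\section{Introduction}\label{sec:intro}

Atoms cannot always be removed from an answer set program without changing how the
program responds to further rules. This was discovered by \citet{GKL16b}, and it led
\citet{GKLW17} to ask what can still be guaranteed if the atoms have to go anyway. In
this paper, we give a short and self-contained proof of their answer.

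The ideal behaviour is called \emph{strong persistence} \pr{SP} \citep{KA14}. It
splits into three demands \citep{GKL16a}: forgetting creates no answer sets \pr{sC},
it loses none \pr{wC}, and it commutes with the addition of rules over the remaining
atoms \pr{SI}. The instances on which \pr{SP} cannot be met are described by a
criterion $\Omega$ \citep{GKL16b}. Later work includes an extended journal account
\citep{GKLW20}, a syntactic operator \citep{BGKL19}, a relativized version of
\pr{SP} \citep{SW24}, and a survey \citep{GKL23}.

The main result of \citet{GKLW17} is that three classes of operators, $\FS$, $\FR$ and
$\FM$, give up exactly \pr{sC}, \pr{wC} and \pr{SI}, respectively, and that each
retains one of the two inclusions in \pr{SP}. There, it is spread over Propositions~1,
8 and~11 and Theorem~3. The classes are examined one after another, and $\FR$ is
reached through four propositions and two theorems built on the model theory of
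relativized equivalence \citep{EFW07}.

Our \emph{first} step is to attach to every interpretation one family of sets, its
\emph{trace}, which is empty if the interpretation is irrelevant. With this
convention, adding rules simply intersects each trace with a fixed family, with no side
condition on the interpretation (Lemma~\ref{lem:trace}). The positive half of the main
result then reduces to a chain of set inclusions and the distributive law, and the
whole negative half follows from a single example (Theorem~\ref{thm:main}). We use
neither the correctness of $\Omega$ nor the characterization theorem for relativized
equivalence.

Our \emph{second} step concerns complexity. One reduction replaces the three
$\PiP{3}$-hardness results in Theorems~4--6 of \citet{GKLW17}. Their Theorem~7, which
states that $\Omega$ is $\SigP{3}$-complete, is the only theorem of that paper that we
do not reprove. We show that the problem is $\SigP{4}$-complete
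(Theorem~\ref{thm:omega}). We know of no earlier correction.

The closest earlier work in method is the theory of \emph{forks} of \citet{ACFPPV19}.
From it we take the idea of grouping HT-models into \emph{supports}, so that
conjunction becomes intersection and stability becomes being a singleton.
Lemma~\ref{lem:trace} is an elementary counterpart of their treatment of auxiliary
atoms, but it needs no new connective, no order ideals of supports and no recursively
defined denotation. The non-empty traces are the sets that already appear in $\Omega$.
The survey of \citet{GKL23} derives the two inclusions of \pr{SP} from \pr{SI} together
with \pr{sC} or \pr{wC}; that argument does not reach $\FM$, whereas our chain covers
all three classes. We also use the countermodel construction of \citet{CF07} and the
saturation technique of \citet{EG95}, and prove what we need of both. Numbering and
comparisons refer to the arXiv version of \citet{GKLW17}, which omits or sketches its
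proofs; we have not compared ours line by line with the journal versions.

We begin with background and the identity, then treat relativized forgetting, the main
theorem and complexity in one section each, and end with a few remarks.

\section{Forgetting in ASP}\label{sec:prelim}

\paragraph{Logic programs}
Let $\sign$ be a finite set of atoms. An \emph{(extended) program} is a finite set of
rules
\[ A\la B,\ \nf C,\ \nf\nf D \qquad (A,B,C,D\subseteq\sign), \]
where the head $A$ is read as a disjunction. A program is \emph{disjunctive} if all its
rules have $D=\emptyset$, \emph{normal} if they also have $|A|\le1$, and \emph{Horn} if
moreover $C=\emptyset$. These four classes are denoted $\mathcal C_e$, $\mathcal C_d$,
$\mathcal C_n$ and $\mathcal C_H$, and $\sign(P)$ is the set of atoms in $P$. For
$M\subseteq\sign$, the \emph{reduct} $P^M$ contains $A\la B$ for every rule of $P$ with
$C\cap M=\emptyset$ and $D\subseteq M$. Put
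\[ P[M]=\{H\subseteq M\mid M\models P\text{ and }H\models P^M\}. \]
The \emph{HT-models} of $P$ form the set $\HT(P)=\{\tuple{H,M}\mid H\in P[M]\}$, and
$M$ is an \emph{answer set}, $M\in\AS(P)$, if $P[M]=\{M\}$. We write $P\htm Q$ for
$\HT(P)\subseteq\HT(Q)$, and $P\equiv Q$ for $\HT(P)=\HT(Q)$. The latter relation is
strong equivalence \citep{LPV01}.

Given $V\subseteq\sign$, we always write $U=\sign\setminus V$. The \emph{projection} of
$H$ is $H\setminus V$, and the subscript $\parallel V$ projects all members of a family
of sets, or of pairs of sets. A program is \emph{$V$-free} if its atoms lie in $U$.
Directly from the definitions,
\begin{align}
(P\cup R)[M]&=P[M]\cap R[M], \label{eq:cap}\\
H\in R[M]&\iff H\setminus V\in R[M\setminus V]
 \qquad(R\text{ $V$-free},\ H\subseteq M). \label{eq:local}
\end{align}
By \eqref{eq:local}, the answer sets of a $V$-free program are subsets of $U$, and
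$V$-free programs need only be compared at sets $Y\subseteq U$.

A \emph{support} for $M$ is a family of subsets of $M$ that is empty or contains $M$.
As $M\models P$ implies $M\models P^M$, each $P[M]$ is a support. Conversely, supports
can be prescribed freely.

\begin{lemma}[\citealp{CF07}]\label{lem:real}
Let $W\subseteq\sign$ and, for each $Y\subseteq W$, let $S_Y$ be a support for $Y$.
Some program $Q$ over $W$ has $Q[Y]=S_Y$ for all $Y\subseteq W$.
\end{lemma}
\begin{proof}
For all $X\subseteq Y\subseteq W$ with $X\notin S_Y$, put the rule
$(Y\setminus X)\la X,\ \nf(W\setminus Y),\ \nf\nf Y$ into $Q$. At a subset of $W$ other
than $Y$, this rule is true and the reduct deletes it. If $X\neq Y$, it is true in $Y$,
and $X$ is the only subset of $Y$ that violates its reduct. If $X=Y$, it is false in
$Y$, as required, since then $S_Y=\emptyset$.
\end{proof}

\paragraph{Forgetting}
A \emph{forgetting operator} $\f$ maps each program $P$ and each $V\subseteq\sign$ to a
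program $\f(P,V)$ over $\sign(P)\setminus V$. A class of operators has one of the
properties below if the condition holds for all its members $\f$, all $P$, $P'$ and
$V$, and all $V$-free $R$.
\begin{center}
\begin{tabular}{ll}
\pr{sSP} & $\AS(\f(P,V)\cup R)\subseteq\AS(P\cup R)\ex$\\
\pr{wSP} & $\AS(\f(P,V)\cup R)\supseteq\AS(P\cup R)\ex$\\
\pr{SP} & both \pr{sSP} and \pr{wSP}\\
\pr{SI} & $\f(P,V)\cup R\equiv\f(P\cup R,V)$\\
\pr{SE} & $P\equiv P'$ implies $\f(P,V)\equiv\f(P',V)$\\
\pr{wE} & $\AS(P)=\AS(P')$ implies $\AS(\f(P,V))=\AS(\f(P',V))$\\
\pr{W} & $P\htm\f(P,V)$\\
\pr{PP} & $P\htm R$ implies $\f(P,V)\htm R$
\end{tabular}
\end{center}
The properties \pr{sC}, \pr{wC} and \pr{CP} are the cases $R=\emptyset$ of \pr{sSP},
\pr{wSP} and \pr{SP}. A class has \pr{E$_{\mathcal C}$} if one of its members maps all
programs in $\mathcal C$ to programs in $\mathcal C$. Our positive results are proved
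instance by instance, so they also apply to partial operators wherever these are
defined. Whenever we say that a property fails, we assume $|\sign|\ge3$.

\section{On the Effect of Adding Rules}\label{sec:trace}

Both answer sets and unions of programs have a simple description in terms of $P[M]$.
We now show that these descriptions survive when the atoms of $V$ are hidden.

\begin{definition}[Trace]
A set $M\subseteq\sign$ is \emph{relevant} for $P$ and $V$ if $M\in P[M]$ and no other
member of $P[M]$ has the same projection as $M$. The \emph{trace} of $P$ at $M$ is
\[ P_V[M]=\begin{cases}P[M]\ex&\text{if $M$ is relevant,}\\
\emptyset&\text{otherwise.}\end{cases} \]
For $Y\subseteq U$, let $\RY$ be the set of non-empty traces $P_V[M]$ with
$M\setminus V=Y$.
\end{definition}

This is the set $\RY$ of \citet{GKLW17}, who write $M$ as $Y\cup A$ with
$A\subseteq V$. Each of its members contains $Y$. The instance $\tuple{P,V}$ satisfies
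\emph{criterion $\Omega$} if some $\RY$ is non-empty and has no least element under
inclusion.

\begin{lemma}\label{lem:trace}
Let $P$ be a program, $R$ a $V$-free program, $M\subseteq\sign$ and $Y=M\setminus V$.
Then
\begin{enumerate}[label=\textup{(\alph*)}]
\item $M\in\AS(P)$ iff $P_V[M]=\{Y\}$;
\item $(P\cup R)_V[M]=P_V[M]\cap R[Y]$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The equation $P_V[M]=\{Y\}$ says that all members of $P[M]$ project to $Y$, and
that $M$ is the one and only member that does. This means $P[M]=\{M\}$.

(b) By \eqref{eq:cap} and \eqref{eq:local},
$(P\cup R)[M]=\{H\in P[M]\mid H\setminus V\in R[Y]\}$. If $R[Y]=\emptyset$, both sides
of (b) are empty. Otherwise $Y\in R[Y]$, so all members of $P[M]$ that project to $Y$
are kept. Hence $M$ is relevant for $P\cup R$ iff it is relevant for $P$, and
projecting gives (b).
\end{proof}

For $Y\subseteq U$ and $V$-free programs $Q$ and $R$, the lemma and \eqref{eq:cap} give
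two parallel tests:
\begin{align}
Y\in\AS(P\cup R)\ex&\iff S\cap R[Y]=\{Y\}\text{ for some }S\in\RY,
  \label{eq:before}\\
Y\in\AS(Q\cup R)&\iff Q[Y]\cap R[Y]=\{Y\}. \label{eq:after}
\end{align}
To forget is thus to replace several supports by one. The running example of
\citet{GKLW17} shows that this can be impossible without loss.

\begin{example}[No operator satisfies \pr{SP}]\label{ex:imp}
Let $V=\{p\}$ and let $P$ be
\[ a\la p\qquad\quad b\la\nf p\qquad\quad p\la\nf\nf p. \]
Writing sets of atoms as words, we have $P[abp]=\{ap,abp\}$ and $P[ab]=\{b,ab\}$. So
for $Y=ab$, the members of $\RY$ are $\{a,ab\}$ and $\{b,ab\}$. The programs
$\{a\la\}$, $\{b\la\}$ and $\{a\vee b\la\}$ have at $Y$ the supports
\[ \{a,ab\},\qquad\{b,ab\},\qquad\{a,b,ab\}. \]
Taken as $R$, the first two pass test \eqref{eq:before} and the third does not. But the
third support is the union of the other two. So, whatever $Q$ is, if the first two
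programs pass test \eqref{eq:after}, then so does the third.
\end{example}

\section{Relativized Forgetting}\label{sec:rel}

The classes $\FS$ and $\FM$ are defined directly from $\RY$, while $\FR$ comes from
relativized equivalence \citep{EFW07}. In this section, we put it in the same form.

A pair $\tuple{X,M}$ with $X=M$ or $X\subsetneq M\setminus V$ is a
\emph{$V$-HT-model} of $P$ if (i)~$M\models P$, (ii)~no $H\subsetneq M$ with
$H\setminus V=M\setminus V$ satisfies $P^M$, and (iii)~either $X=M$, or $X$ is the
projection of some $H\subseteq M$ with $H\models P^M$. These pairs form the set
$\HT_V(P)$. The class $\FR$ consists of the operators for which the HT-models of
$\f(P,V)$ over $U$ are always $\HT_V(P)\ex$.

\begin{theorem}[\citealp{GKLW17}, Theorem~2]\label{thm:union}
For every program $P$ and $V\subseteq\sign$,
\[ \HT_V(P)\ex=\{\tuple{X,Y}\mid Y\subseteq U,\ X\in\textstyle\bigcup\RY\}. \]
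\end{theorem}
\begin{proof}
Conditions (i) and (ii) say that $M$ is relevant. For such an $M$, with projection $Y$,
the $V$-HT-models are $\tuple{M,M}$ and the pairs $\tuple{X,M}$ with
$X\in P_V[M]\setminus\{Y\}$. They project to the pairs $\tuple{X,Y}$ with
$X\in P_V[M]$.
\end{proof}

Our identity also accounts for the concrete operator that motivates $\FR$, although the
main theorem will not need this. Write $P\equiv_V P'$ if
$\AS(P\cup R)=\AS(P'\cup R)$ for all $V$-free $R$, and let $\fr(P,V)$ be the set of
$V$-free rules $r$ with $P\cup\{r\}\equiv_V P$.

\begin{theorem}[\citealp{GKLW17}, Theorem~1]\label{thm:fr}
For every program $P$ and $V\subseteq\sign$, we have
$\HT(\fr(P,V))\ex=\HT_V(P)\ex$.
\end{theorem}
\begin{proof}
We claim that a $V$-free $R$ has $P\cup R\equiv_V P$ iff
$P_V[M]\subseteq R[M\setminus V]$ for all $M$. If these inclusions hold, then by
Lemma~\ref{lem:trace} the programs $P\cup R$ and $P$ have the same traces, and hence
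the same answer sets after any $V$-free addition. Suppose the inclusion fails at $M$,
and let $Y=M\setminus V$. Pick $X\in P_V[M]\setminus R[Y]$, taking $X=Y$ if
$R[Y]=\emptyset$. Lemma~\ref{lem:real} gives a $V$-free $R'$ with $R'[Y]=\{X,Y\}$. The
traces of $P\cup R'$ and $P\cup R\cup R'$ at $M$ are $\{X,Y\}$ and
$\{X,Y\}\setminus\{X\}$. Exactly one of them is $\{Y\}$, so $M$ is an answer set of
exactly one of the two programs. This proves the claim.

By Lemma~\ref{lem:real}, some $V$-free $Q$ has $Q[Y]=\bigcup\RY$ for all
$Y\subseteq U$. By the claim, $\fr(P,V)$ is the set of $V$-free rules $r$ with
$Q\htm\{r\}$. This set contains $Q$ and follows from $Q$, so $\fr(P,V)\equiv Q$. Now
apply Theorem~\ref{thm:union}.
\end{proof}

\section{Comparing $\FS$, $\FR$ and $\FM$}\label{sec:main}

We can now present the three classes side by side. Operators $\fS$, $\fR$ and $\fM$
belong to $\FS$, $\FR$ and $\FM$, respectively, iff for all $P$, $V$ and
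$Y\subseteq U$, with $\RR=\RY$,
\begin{equation}\label{eq:classes}
\begin{aligned}
\fS(P,V)[Y]&=\textstyle\bigcap\RR,\\
\fR(P,V)[Y]&=\textstyle\bigcup\RR,\\
\fM(P,V)[Y]&=\text{the least element of $\RR$ if there is one, and
 $\textstyle\bigcup\RR$ otherwise.}
\end{aligned}
\end{equation}
The first and third lines are the original definitions, with the original convention
$\bigcap\emptyset=\emptyset$. The second is Theorem~\ref{thm:union}.

Such operators exist. Put $W=\sign(P)\setminus V$. The right-hand sides are supports,
so Lemma~\ref{lem:real} gives programs over $W$ that satisfy \eqref{eq:classes} for
$Y\subseteq W$. For general $Y$, apply \eqref{eq:local} to the unused atoms
$U\setminus W$. It shows that the left-hand sides, and the members of $\RR$, are the
preimages of their counterparts at $Y\cap W$ under the surjection $X\mapsto X\cap W$.
Taking these preimages respects unions and intersections, and preserves and reflects
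inclusion. So \eqref{eq:classes} holds at $Y$ as well.

\begin{theorem}[Main theorem]\label{thm:main}
Let $\fS\in\FS$, $\fR\in\FR$ and $\fM\in\FM$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For every program $P$, every $V\subseteq\sign$ and every $V$-free $R$,
\[ \AS(\fR(P,V)\cup R)\subseteq\AS(\fM(P,V)\cup R)\subseteq\AS(P\cup R)\ex
   \subseteq\AS(\fS(P,V)\cup R). \]
Thus $\fR$ and $\fM$ satisfy \pr{sSP} and \pr{sC}, and $\fS$ satisfies \pr{wSP} and
\pr{wC}.
\item $\fS$ and $\fR$ satisfy \pr{SI}, and $\fM$ satisfies \pr{wC}.
\item If $|\sign|\ge3$, then $\fS$ violates \pr{sC} and \pr{sSP}, $\fR$ violates
\pr{wC} and \pr{wSP}, and $\fM$ violates \pr{SI} and \pr{wSP}.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix $Y\subseteq U$, and put $\RR=\RY$ and $T=R[Y]$. If $\RR$ or $T$ is empty, then $Y$
lies in none of the four sets in (i), and both sides of \pr{SI} have empty support at
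$Y$. So assume that neither is empty. Then $T$, the members of $\RR$ and the three
supports in \eqref{eq:classes} all contain $Y$.

(i) Say that a family $S$ \emph{passes} if $S\cap T=\{Y\}$. Among families containing
$Y$, passing is inherited by subfamilies. Now $\bigcup\RR$ includes $\fM(P,V)[Y]$,
which includes some member of $\RR$, and every member includes $\bigcap\RR$. Hence
\[ \textstyle\bigcup\RR\text{ passes}\ \Rightarrow\ \fM(P,V)[Y]\text{ passes}\
\Rightarrow\ \text{some }S\in\RR\text{ passes}\ \Rightarrow\ \bigcap\RR\text{ passes}.\]
By \eqref{eq:before} and \eqref{eq:after}, these are the three inclusions.

(ii) By Lemma~\ref{lem:trace}(b), adding $R$ to $P$ replaces each $S\in\RR$ by
$S\cap T$. So \pr{SI} amounts to $\bigcap_{S}(S\cap T)=(\bigcap\RR)\cap T$ for $\fS$,
and to $\bigcup_{S}(S\cap T)=(\bigcup\RR)\cap T$ for $\fR$. If $Y\in\AS(P)\ex$, then
$\{Y\}\in\RR$ by Lemma~\ref{lem:trace}(a). This member is necessarily the least one, so
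$Y\in\AS(\fM(P,V))$.

(iii) By Example~\ref{ex:imp}, no operator has both \pr{sSP} and \pr{wSP}. Nor does any
have all of \pr{sC}, \pr{wC} and \pr{SI}, since together they give
\[ \AS(\f(P,V)\cup R)=\AS(\f(P\cup R,V))=\AS(P\cup R)\ex. \]
In each of these two lists, (i) and (ii) supply all properties but one. That one must
fail.
\end{proof}

Part (i) contains both Theorem~3 and Proposition~12 of \citet{GKLW17}. Their
Propositions~1, 8 and~11 also record some further properties, which we can again settle
for all classes together.

\begin{proposition}\label{prop:rest}
Each of $\FS$, $\FR$ and $\FM$ satisfies \pr{SE}, \pr{PP}, \pr{E$_{\mathcal C_e}$} and
\pr{E$_{\mathcal C_H}$}, and $\FM$ satisfies \pr{CP} and \pr{wE}. If $|\sign|\ge3$,
then none of the classes satisfies \pr{W}, \pr{E$_{\mathcal C_n}$} or
\pr{E$_{\mathcal C_d}$}, and $\FS$ and $\FR$ satisfy neither \pr{CP} nor \pr{wE}.
\end{proposition}
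\begin{proof}
Let $\f$ be in one of the classes. Property \pr{E$_{\mathcal C_e}$} was shown above,
and \pr{SE} holds because traces depend only on $\HT(P)$. If $P\htm R$ with $R$
$V$-free, then $\f(P,V)[Y]\subseteq\bigcup\RY\subseteq R[Y]$ by \eqref{eq:local}. This
is \pr{PP}.

Theorem~\ref{thm:main} decides \pr{CP}, so it suffices to show that \pr{wE} and \pr{CP}
are equivalent for $\f$. Clearly \pr{CP} implies \pr{wE}. Conversely, given $P$, use
Lemma~\ref{lem:real} to get $P'$ with $P'[M]=\{M\}$ for $M\in\AS(P)$ and
$P'[M]=\emptyset$ otherwise. Then $\AS(P')=\AS(P)$, and \eqref{eq:classes} gives
$\AS(\f(P',V))=\AS(P)\ex$. So \pr{wE} implies \pr{CP}.

Next let $P=\{a\la\nf p,\ p\la\nf a\}$, $V=\{p\}$ and $Q=\f(P,V)$. For $Y=\emptyset$
and for $Y=\{a\}$ we have $\RY=\{\{Y\}\}$, so both sets are answer sets of $Q$. Hence
$Q$ is not disjunctive, since otherwise
$\emptyset\models Q^{\emptyset}\supseteq Q^{\{a\}}$ would give $\emptyset\in Q[\{a\}]$.
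This refutes \pr{E$_{\mathcal C_n}$} and \pr{E$_{\mathcal C_d}$}. Also
$\tuple{\emptyset,\{a,p\}}$ is an HT-model of $P$ but, by \eqref{eq:local}, not of $Q$.
This refutes \pr{W}.

For \pr{E$_{\mathcal C_H}$}, recall that a family of subsets of a finite set is the set
of classical models of a Horn program iff it is closed under pairwise intersection
\citep{McK43,Horn51}. Let $P$ be Horn and let $N$ be the set of projections of its
classical models. Then $N$ is closed under intersection and constrains only the atoms
in $\sign(P)\setminus V$, so it is defined by a Horn program $Q$ over these atoms. If
$Y\notin N$, both $\RY$ and $Q[Y]$ are empty. If $Y\in N$, the least model $M$ of $P$
with projection $Y$ is the only relevant set with that projection. Its trace is
$\{X\in N\mid X\subseteq Y\}=Q[Y]$, because a model $H$ with $H\setminus V\subseteq Y$
has the same projection as the model $H\cap M$. So $Q$ satisfies all three lines of
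\eqref{eq:classes}, and we may choose it as $\f(P,V)$.
\end{proof}

\section{Complexity}\label{sec:compl}

In this section, the signature is part of the input. We use the standard fact that, for
$\varphi$ in CNF, deciding the truth of $\forall B_1\exists B_2\forall B_3\,\neg\varphi$
is $\PiP{3}$-complete, and deciding the truth of
$\forall B_1\exists B_2\forall B_3\exists B_4\,\varphi$ is $\PiP{4}$-complete; for
$B_1=\emptyset$, the latter is $\SigP{3}$-complete \citep{Sto76,Wra76}. Assignments to
a block $B_i$ are identified with sets $I_i\subseteq B_i$.

For the upper bounds, it matters whether a least element is given or has to be found.

\begin{lemma}\label{lem:upper}
Given programs $P$ and $Q$, a set $V$ and $Y\subseteq U$, put $\RR=\RY$ and $T=Q[Y]$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Each of ``$T=\bigcup\RR$'', ``$T=\bigcap\RR$'' and ``$T$ is the least element of
$\RR$'' is in $\PiP{3}$.
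\item ``$\RR\ne\emptyset$'' is in $\SigP{2}$, and ``$\RR$ has a least element'' is in
$\SigP{3}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $M$ and $M'$ range over the sets with projection $Y$. Membership in $P[M]$ or in
$T$ can be tested in polynomial time. So, with an NP oracle, we can test in polynomial
time whether $M$ is relevant and whether $X\in P_V[M]$.

It follows that $\RR\ne\emptyset$ and $X\in\bigcup\RR$ are $\SigP{2}$ conditions, and
that ``$X\in P_V[M]$ for all relevant $M$'' is a $\PiP{2}$ condition. Thus a $\SigP{2}$
oracle decides membership in $\bigcup\RR$ and in $\bigcap\RR$. Quantifying over all $X$
gives the first two claims of (a). Next, $T$ is the least element iff
$T\subseteq P_V[M]$ for all relevant $M$, which is in $\PiP{2}$, and some relevant $M$
has $H\setminus V\in T$ for all $H\in P[M]$, which is in $\SigP{2}$.

Finally, $\RR$ has a least element iff there is a relevant $M$ such that, for all
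relevant $M'$ and all $X$, $X\in P_V[M]$ implies $X\in P_V[M']$. This is in $\SigP{3}$.
\end{proof}

All lower bounds come from one saturation program in the style of \citet{EG95}. Let
$\psi$ be a CNF over disjoint sets $C$ and $Z$, and take new atoms $w$ and $\bar c$
($c\in C$). Let $\ch(C)$ consist of the rules $c\vee\bar c\la$ and $\bot\la c,\bar c$
for $c\in C$. The disjunctive program $G(C,Z,\psi)$ adds to $\ch(C)$ the rules
\[ \bot\la\nf w,\qquad z\la w\quad(z\in Z),\qquad
   \{w\}\cup K^+\la K^-\quad(K\text{ a clause of }\psi), \]
where $K^+$ and $K^-$ are the sets of atoms occurring positively and negatively in $K$.
For $I\subseteq C$, put $\lit_C(I)=I\cup\{\bar c\mid c\in C\setminus I\}$.

\begin{lemma}\label{lem:gadget}
The classical models of $G=G(C,Z,\psi)$ are the sets $M_I=\lit_C(I)\cup Z\cup\{w\}$
with $I\subseteq C$, and
\[ G[M_I]=\{M_I\}\cup\{\lit_C(I)\cup L\mid L\subseteq Z,\ I\cup L\models\psi\}. \]
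\end{lemma}
\begin{proof}
A model contains exactly one of each pair $c,\bar c$, contains $w$, and hence includes
$Z$. Every such set is a model. The reduct at $M_I$ deletes only $\bot\la\nf w$, so a
model $H\subseteq M_I$ of the reduct includes $\lit_C(I)$. If $w\in H$, then $H=M_I$.
If $w\notin H$, the remaining rules say exactly that $H\models\psi$.
\end{proof}

Hiding $w$ gives the three $\PiP{3}$ results at once.

\begin{theorem}[\citealp{GKLW17}, Theorems~4--6]\label{thm:equiv}
Let $\f$ belong to $\FS$, $\FR$ or $\FM$. Given programs $P$ and $Q$ and a set $V$, it
is $\PiP{3}$-complete to decide whether $Q\equiv\f(P,V)$. The problem remains hard for
disjunctive $P$ and $Q$.
\end{theorem}
\begin{proof}
\emph{Membership.} The equivalence holds iff $Q$ satisfies \eqref{eq:local}, which is a
coNP condition, and $Q[Y]=\f(P,V)[Y]$ for all $Y\subseteq U$. For $\FS$ and $\FR$,
Lemma~\ref{lem:upper}(a) applies directly. For $\FM$, the equation at $Y$ says that
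either $T$ is the least element of $\RR$, or $\RR$ has no least element and
$T=\bigcup\RR$. By Lemma~\ref{lem:upper}, all three parts are in $\PiP{3}$. This class
is closed under conjunction, disjunction and universal quantification.

\emph{Hardness.} Given $\Phi=\forall B_1\exists B_2\forall B_3\,\neg\varphi$, let
$P=G(B_1\cup B_2,B_3,\varphi)$ and $Q=\ch(B_1)$, and let $V$ consist of all atoms not
in $Q$. All members of $P[M_I]$ have the same projection. So $M_I$ is relevant iff no
$I_3\subseteq B_3$ has $I\cup I_3\models\varphi$, and then its trace is a singleton.
Therefore, in all three classes, $\f(P,V)[Y]=\{Y\}$ if $Y=\lit_{B_1}(I_1)$ for an $I_1$
that satisfies $\exists B_2\forall B_3\,\neg\varphi$, and $\f(P,V)[Y]=\emptyset$
otherwise. On the other hand, $Q[Y]=\{Y\}$ for every $Y$ of the form
$\lit_{B_1}(I_1)$, and $Q[Y]=\emptyset$ for all other $Y\subseteq U$. Hence
$Q\equiv\f(P,V)$ iff $\Phi$ is true.
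\end{proof}

If $w$ stays visible, the same program lets the search for a least element express one
more quantifier.

\begin{theorem}\label{thm:omega}
Given a program $P$ and a set $V$, it is $\SigP{4}$-complete to decide whether
$\tuple{P,V}$ satisfies $\Omega$. The problem remains hard for disjunctive $P$.
\end{theorem}
\begin{proof}
For membership, guess $Y$ and use Lemma~\ref{lem:upper}(b).

For hardness, let $\Phi=\forall B_1\exists B_2\forall B_3\exists B_4\,\varphi$, where
we may assume $B_2\ne\emptyset$. Take a new atom $s$ and a copy
$B_2'=\{b'\mid b\in B_2\}$ of $B_2$. Let $\psi$ have the clauses
\[ s\vee K\quad(K\text{ a clause of }\varphi),\qquad
   \neg s\vee\neg b\vee b',\quad\neg s\vee b\vee\neg b'\quad(b\in B_2). \]
Thus $\exists s\,\psi$ says that $\varphi$ holds or that $B_2$ agrees with its copy.
Put
\[ P=G(B_1\cup B_2',\ B_2\cup B_3\cup B_4\cup\{s\},\ \psi),\qquad
   V=\{c,\bar c\mid c\in B_2'\}\cup B_4\cup\{s\}. \]
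Every $M_I$ is relevant, because $w\notin V$ and the other members of $P[M_I]$ lack
$w$. So $\RY$ is non-empty exactly for the sets
$Y=\lit_{B_1}(I_1)\cup B_2\cup B_3\cup\{w\}$ with $I_1\subseteq B_1$. Fix such a $Y$,
abbreviate $X(I_2,I_3)=\lit_{B_1}(I_1)\cup I_2\cup I_3$, and let
\[ E=\{Y\}\cup\{X(I_2,I_3)\mid
   I_1\cup I_2\cup I_3\cup I_4\models\varphi\text{ for some }I_4\}. \]
By Lemma~\ref{lem:gadget}, the members of $\RY$ are the families
\[ S_J=E\cup\{X(J,I_3)\mid I_3\subseteq B_3\}\qquad(J\subseteq B_2), \]
where $J$ records the value chosen for the hidden copy $B_2'$. There are at least two
sets $J$, and the families that they add to $E$ are pairwise disjoint. Hence
$\bigcap_J S_J=E$. So $\RY$ has a least element iff $S_J=E$ for some $J$, that is, iff
$I_1$ satisfies $\exists B_2\forall B_3\exists B_4\,\varphi$. Consequently,
$\tuple{P,V}$ satisfies $\Omega$ iff $\Phi$ is false.
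\end{proof}

Theorem~\ref{thm:omega} confirms the $\SigP{3}$-hardness stated in Theorem~7 of
\citet{GKLW17}. It also shows that the membership stated there is equivalent to
$\SigP{3}=\SigP{4}$.

A similar problem affects the third lemma of their Section~6, which places the test
$X\in\fM(P,V)[Y]$ in $\SigP{3}\cap\PiP{3}$. In our reduction, take $B_1=\emptyset$, and
add a new variable to $B_2$ and, as a positive unit clause, to $\varphi$. The truth of
$\Phi$ is unchanged, and now $\emptyset\in S_\emptyset\setminus E$. So
$\emptyset\in\fM(P,V)[Y]$ iff $\RY$ has no least element, iff $\Phi$ is false. The test
is therefore $\PiP{3}$-hard, and lies in $\SigP{3}$ only if $\SigP{3}=\PiP{3}$. Their
Theorem~6 was derived from that lemma. It remains true by Theorem~\ref{thm:equiv},
whose proof tests whole supports instead of single HT-models.

\section{Concluding Remarks}\label{sec:concl}

Adding rules over the remaining atoms intersects every trace with a support, and
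forgetting must replace several traces by one. The intersection and the union both
commute with this operation, and they err in opposite directions. Using the least trace
when there is one preserves the answer sets, but no longer commutes. These observations
and one example prove the main result of \citet{GKLW17}.

The same description separates two computational tasks. Checking a proposed result of
forgetting is $\PiP{3}$-complete in each of the three classes, while deciding $\Omega$,
where no candidate is supplied, is $\SigP{4}$-complete. Our lower bounds use
disjunction, and we have not considered their analogues for normal programs.

\end{document}
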